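\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Cy}[Tm]{{\bf Corollary}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\fB}{{\mathfrak B}}
\newcommand{\fE}{{\mathfrak E}}
\newcommand{\fP}{{\mathfrak P}}
\newcommand{\fR}{{\mathfrak R}}
\newcommand{\fp}{{\mathfrak p}}
\newcommand{\fm}{{\mathfrak m}}

\begin{document}
\title[Stable solutions of linear stochastic systems]
{Stable solutions of linear stochastic systems of bounded chaos order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Wick convolution equations in the Kondratiev space, with one or
several discrete time indices. We assume that the impulse response and the
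prescribed output decay exponentially, and that the impulse response lies
in a finite sum of Wiener chaoses. No assumption is made on the mean
system. We prove that an exponentially decaying solution exists if and only
if each deterministic Galerkin truncation has one. An a priori estimate
then holds, and the solutions of the homogeneous equation are finitely
generated. Examples show that the criterion fails without the bound on the
chaos order, or without the exponential decay of the output. The main step
is algebraic: over any Noetherian $\Q$-algebra, the power series of bounded
degree in countably many variables form a coherent ring. The same argument
answers a question of Snowden on saturations of ideals.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper deals with the synthesis problem for the linear stochastic
systems of Alpay and Levanony \cite{AL}. Given a stable random system and a
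desired response, we ask whether some stable input, or some stable
compensator, produces that response. We first recall the answer in the
nonrandom case.

Fix $m\ge1$. Signals are indexed by $\nu\in\N_0^m$, so that $m=1$ is the
usual discrete time. Let $\Delta$ be the closed unit polydisk in $\C^m$.
The ${\mathcal Z}$-transform identifies the exponentially decaying
sequences with the ring $\cO$ of functions analytic near $\Delta$. This
ring is Noetherian \cite{Fr}. Its maximal ideals are the ideals
$\fm_\omega=(\zeta_1-\omega_1,\ldots,\zeta_m-\omega_m)$ with
$\omega\in\Delta$, and the corresponding completions are the rings
$\C[[\zeta-\omega]]$. Together with Krull's intersection theorem, these
facts give the following classical result.

\begin{Tm}\label{classical}
Let $L\in\cO^{p\times q}$. The kernel of $L$ is a finitely generated
$\cO$-module. A vector $f\in\cO^p$ belongs to $L\cO^q$ if and only if
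$Lu=f$ can be solved to every finite order at every point of $\Delta$.
\end{Tm}

In \cite{AL} the complex numbers are replaced by the Kondratiev space
$S_{-1}$, and the product by the Wick product. A causal system then reads
\begin{equation}\label{system}
y_\nu=\sum_{\mu\le\nu}h_{\nu-\mu}\lozenge u_\mu,\qquad \nu\in\N_0^m,
\end{equation}
where the $h_\nu$ are $p\times q$ matrices over $S_{-1}$. Let $\ell$ be the
set of finitely supported sequences of nonnegative integers, and let
$h_\nu=\sum_{\alpha\in\ell}h_{\nu,\alpha}H_\alpha$ be the chaos expansion
of $h_\nu$. The generalized transfer function is
\[
{\mathscr H}(\zeta,z)=\sum_{\nu,\alpha}h_{\nu,\alpha}\zeta^\nu z^\alpha
=\sum_{\alpha\in\ell}\widehat h_\alpha(\zeta)z^\alpha,
\qquad z=(z_1,z_2,\ldots),
\]
and \eqref{system} becomes ${\mathscr H}{\mathscr U}={\mathscr Y}$. Put
$(2\N)^\alpha=\prod_j(2j)^{\alpha_j}$ and, for $k\in\N$,
\begin{equation}\label{norm}
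|{\mathscr H}|_k=\sum_{\nu,\alpha}|h_{\nu,\alpha}|
\left(1+\tfrac1k\right)^{|\nu|}(2\N)^{-k\alpha}.
\end{equation}

\begin{Dn}
The sequence $(h_\nu)$ is exponentially stable if $|{\mathscr H}|_k<\infty$
for some $k$. It has bounded chaos order if there is a $d$ such that
$h_{\nu,\alpha}=0$ for all $\nu$ and all $\alpha$ with $|\alpha|>d$.
\end{Dn}

Exponentially stable systems are BIBO stable in the sense of \cite{AL}. The
case $d=1$ is that of a Gaussian impulse response. A system of bounded
chaos order may have infinite memory, and may involve infinitely many
independent Gaussian variables.

The usual way to solve a Wick equation is to compare chaos coefficients.
Let $\ell_N$ be the set of $\alpha\in\ell$ with $|\alpha|\le N$ and
$\alpha_j=0$ for $j>N$. The {\sl Galerkin system of order $N$} is the
finite nonrandom system
\begin{equation}\label{galerkin}
\sum_{\beta\le\alpha}\widehat h_{\alpha-\beta}(\zeta)\widehat u_\beta(\zeta)
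=\widehat y_\alpha(\zeta),\qquad\alpha\in\ell_N.
\end{equation}
When the mean system $\widehat h_0$ is invertible, these equations are
solved recursively and convergence is proved by an estimate. See
\cite{HOUZ}, \cite{LR} and \cite{LPSZ} for this method in the theory of
stochastic evolution equations. In system theory, \cite{ALP} and \cite{AS}
likewise deduce properties of a random system from those of its mean.

When $\widehat h_0$ is degenerate, for instance when the impulse response
is centered, there is no recursion to estimate. Solutions of
\eqref{galerkin} for different $N$ need not be compatible, and they come
with no common bound or rate of decay. The proof of Theorem \ref{classical}
is not available either, since $S_{-1}$ is not Noetherian; this obstacle is
pointed out in \cite{ALP}. Our main result shows that the Galerkin systems
nevertheless decide the question.

\begin{Tm}\label{main}
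Let $(h_\nu)$ be exponentially stable and of bounded chaos order. Let
$(y_\nu)$ be exponentially stable, with no restriction on its chaos
order.\\
$(a)$ Equation \eqref{system} has an exponentially stable solution if and
only if, for every $N$, the system \eqref{galerkin} has a solution with
entries in $\cO$. When $m=1$, solutions of \eqref{galerkin} with entries in
${\mathbf H}_\infty({\mathbb D})$ are enough.\\
$(b)$ For every $k$ there are $k'$ and $M$, depending only on
${\mathscr H}$ and $k$, with the following property. If the conditions in
$(a)$ hold and $|{\mathscr Y}|_k<\infty$, then some solution satisfies
$|{\mathscr U}|_{k'}\le M|{\mathscr Y}|_k$.\\
$(c)$ There is a finite matrix ${\mathscr K}$, exponentially stable and of
bounded chaos order, such that the exponentially stable solutions of
${\mathscr H}{\mathscr U}=0$ are exactly the products
${\mathscr K}{\mathscr V}$ with ${\mathscr V}$ exponentially stable.
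\end{Tm}

The proof rests on a theorem of commutative algebra. A ring is
{\sl coherent} if every finite matrix over it has a finitely generated
kernel; see \cite{Qu} for the role of this notion in synthesis problems.
For a commutative ring $A$, let $\fB_A$ be the graded ring of all series
$\sum_{\alpha}a_\alpha z^\alpha$ of bounded degree, with $a_\alpha\in A$.

\begin{Tm}\label{coherent}
If $A$ is a Noetherian $\Q$-algebra, then $\fB_A$ is coherent.
\end{Tm}

The closest earlier work belongs to the circle of ideas around Stillman's
conjecture, which was proved by Ananyan and Hochster \cite{AH}. Erman, Sam
and Snowden \cite{ESS} showed that $\fB_A$ is a polynomial ring when $A$ is
a perfect field. This gives Theorem \ref{coherent} for fields. For a domain
they obtain finite resolutions after inverting the nonzero elements of $A$.
We use their criterion for polynomiality in an essential way.

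In our problem $A=\cO$, and inverting elements of $\cO$ creates unstable
poles, whose order could grow with the order of the chaos. The difficulty
is to show that one denominator serves in all degrees. It is already
present for $A=\C[[t]]$, where $\fB_A$ is not a polynomial $A$-algebra.
Snowden \cite{Sn} proved in that case that the $t$-saturation of a finitely
generated homogeneous ideal is finitely generated up to any given degree.
He asked whether it is finitely generated \cite[\S1.4]{Sn}. We show in
Corollary \ref{saturation} that it is.

Three further ideas are borrowed from finite dimensional geometry.
Induction by Weierstrass division goes back to Oka. Bounding annihilators
along successive hypersurface sections is in the spirit of Koll\'ar
\cite{Ko}. Blowing up an ideal of coefficients is a device of Raynaud and
Gruson \cite{RG}. Here the number of variables never decreases, and our
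inductions run on the length of a complex.

The paper is organized as follows. Section 2 contains the facts on the
Kondratiev space which we need. We construct the common denominator in
Section 3 and prove coherence in Section 4. In Section 5 we solve the
equation near one point of $\Delta$, and in Section 6 we prove Theorem
\ref{main}. Section 7 treats model matching. The last section shows that
the hypotheses cannot be dropped.

\section{The white noise space setting}

We follow the notation of \cite{AL}, and refer to \cite{HOUZ} for
background. The Hermite functions $H_\alpha$, $\alpha\in\ell$, form an
orthogonal basis of the white noise space, and
$H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$. The space $S_{-1}$ is the
union of the Hilbert spaces ${\mathcal H}_k$ of series
$f=\sum c_\alpha H_\alpha$ such that
\[
\|f\|_k^2=\sum_\alpha|c_\alpha|^2(2\N)^{-k\alpha}<\infty.
\]
The Hermite transform $H_\alpha\mapsto z^\alpha$ identifies $S_{-1}$ with a
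ring $\fR$ of power series, which is a domain. For a series $f$ in the
variables $z_j$, we write $f|_n$ for the series obtained by setting $z_j=0$
for all $j>n$.

On $\fR$ the norm \eqref{norm} is $|f|_k=\sum|c_\alpha|(2\N)^{-k\alpha}$.
It defines a Banach algebra $\fR_k$. Since
$\sum_\alpha(2\N)^{-2\alpha}=\prod_j(1-(2j)^{-2})^{-1}=\pi/2$, we have
\[
\|f\|_{2k}\le|f|_k,\qquad |f|_{k+1}\le\sqrt{\pi/2}\,\|f\|_{2k}.
\]
Thus $\fR=\bigcup_k\fR_k$. Moreover, $(h_\nu)$ is exponentially stable
exactly when it decays exponentially in some ${\mathcal H}_k$. The
inequality $\|f\lozenge u\|_{2k}\le|f|_k\|u\|_{2k}$ shows that the system
is then BIBO stable.

The ring $\fR$ is invariant under invertible linear changes of finitely
many variables, because the norm $|\cdot|_k$ of a linear form tends to $0$
as $k\to\infty$. Let $\fR'$ be the subring of series which do not involve
$z_1$. Since $2j\le2(j+1)\le(2j)^2$, renumbering the variables identifies
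$\fR'$ with $\fR$.

We denote by $\fE_k$ the Banach algebra of scalar series in $(\zeta,z)$ for
which \eqref{norm} is finite, and we set $\fE=\bigcup_k\fE_k$. The elements
of $\fE$ of bounded degree in $z$ form a subring $\fP$. Those which do not
involve $z$ form the ring $\cO=\bigcup_k\cO_k$, where
$\cO_k=\cO\cap\fE_k$. If $f\in\fE$ and $f(\zeta,0)=0$, then $|f|_k\to0$ by
dominated convergence. A Neumann series therefore shows that $f\in\fE$ is
invertible as soon as $f(\zeta,0)$ has no zero in $\Delta$.

The next two lemmas are standard. For the first, see \cite{Ra} in the
setting of Banach spaces and \cite{BM} in that of Dirichlet series.

\begin{La}\label{weierstrass}
Let $\delta\in\fR$, and assume that $\delta|_1$ vanishes at $0$ to the
finite order $e\ge0$. Then $\fR/\delta\fR$ is a free $\fR'$-module with
basis $z_1^i$, $0\le i<e$.
\end{La}

{\bf Proof:} After division by a unit of $\C\{z_1\}$ we have
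$\delta=z_1^e-\eta$ with $\eta|_1=0$. Write each series as $g=z_1^eQg+Rg$,
where $Rg$ has degree less than $e$ in $z_1$. Let $f\in\fR$, and choose $k$
with $f,\eta\in\fR_k$. Consider the weighted $\ell_1$ norm in which $z_1$
has weight $2^{-k}$, and $z_j$ has weight $(2j)^{-k'}$ for $j\ge2$. In this
norm $\|Q\|\le2^{ke}$, while the norm of $\eta$ tends to $0$ as
$k'\to\infty$. For large $k'$ we may thus set $g=(I-\eta Q)^{-1}f$, and
then $f=\delta Qg+Rg$. The remainder is unique by the Weierstrass division
theorem in each ring $\C[[z_1,\ldots,z_n]]$.
\mbox{}\qed\mbox{}\\

\begin{La}\label{baire}
Let $(X_k)$ be either $(\cO_k)$ or $(\fE_k)$, let $X=\bigcup_kX_k$, and let
$L\in X^{p\times q}$. Assume that $Y=X_k^p\cap LX^q$ is closed in $X_k^p$.
Then there are $k'\ge k$ and $M$ such that every $f\in Y$ is of the form
$Lg$ with $|g|_{k'}\le M|f|_k$.
\end{La}

{\bf Proof:} For $j\ge k$, the pairs $(f,g)\in Y\times X_j^q$ with $Lg=f$
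form a Banach space. The projections of these spaces cover $Y$. By Baire's
theorem one of them is nonmeager, and the open mapping theorem applies.
\mbox{}\qed\mbox{}\\

For $X=\cO$ the hypothesis always holds. Indeed, by Theorem
\ref{classical}, $Y$ is defined by linear conditions on finite jets at
points of $\Delta$.

\section{A common denominator for all chaoses}

In this section and the next, $A$ is a Noetherian $\Q$-algebra. We write
$\partial_j=\partial/\partial z_j$.

\begin{Dn}\label{admissible}
A graded $A$-subalgebra $P$ of $\fB_A$ is admissible if:\\
$(i)$ it contains every $z_j$ and is stable under every $\partial_j$;\\
$(ii)$ whenever $L\in A^{p\times q}$ and all the coefficients of $f\in P^p$
lie in $LA^q$, we have $f\in LP^q$.
\end{Dn}

The ring $\fB_A$ itself is admissible. So is $\fP$, over $A=\cO$. Condition
$(i)$ holds for $\fP$ because degrees are bounded. For $(ii)$, we solve for
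each coefficient separately with the bound of Lemma \ref{baire}.

\begin{La}\label{basic}
Let $P$ be admissible.\\
$(a)$ $P$ is flat over $A$. For every Noetherian $A$-algebra $A'$, the ring
$P\otimes_AA'$ is an admissible subalgebra of $\fB_{A'}$.\\
$(b)$ Let $P'$ consist of the elements of $P$ which do not involve $z_1$.
Then $P=P'[z_1]$. After renumbering the variables, $P'$ and the polynomial
ring $P[z_0]$ are admissible. Moreover $P$ is invariant under invertible
rational linear changes of finitely many variables.\\
$(c)$ If $A$ is a field, every finitely presented $P$-module has finite
projective dimension. In this case every degree zero map between graded
free $P$-modules of finite rank is the first map of a finite resolution of
its cokernel by such modules.
\end{La}

{\bf Proof:} $(a)$ Condition $(ii)$ says that the coefficient map
$P\otimes_AV\to V^\ell$ is injective for every finitely generated
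$A$-module $V$. It is then injective for every $V$, since $V$ is the
directed union of its finitely generated submodules. If $V\subset W$, then
$V^\ell\subset W^\ell$, and flatness follows. Taking for $V$ first $A'$,
and then any $A'$-module, gives the second claim.

$(b)$ For $f\in P$, the finite sum
$f|_{z_1=0}=\sum_i(-z_1)^i\partial_1^if/i!$ belongs to $P$. Applying this
to the $\partial_1^if$ gives $P=P'[z_1]$. Condition $(ii)$ for $P'$ and for
$P[z_0]$ is checked coefficient by coefficient in $z_1$ or $z_0$. By
iteration, $P$ is a polynomial ring in $z_1,\ldots,z_n$ over its elements
which do not involve these variables. This proves the last claim.

$(c)$ We use \cite[Theorem 2.2]{ESS}. It concerns a graded ring whose
degree zero part is a field of characteristic zero, and in which every
nonzero homogeneous element of positive degree has nonzero image under some
homogeneous derivation of negative degree. It states that such a ring is a
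polynomial ring on homogeneous generators of positive degree. The
$\partial_j$ show that this applies to $P$. A finite matrix over $P$
involves finitely many of the generators, and $P$ is free over the subring
which they generate. Hilbert's syzygy theorem now gives both claims.
\mbox{}\qed\mbox{}\\

We set $P_n=A[z_1,\ldots,z_n]$ and $P_\infty=P$. These are $P$-algebras
through $f\mapsto f|_n$, and they are flat over $A$. In this section and
the next, {\sl for all large $n\le\infty$} means for $n=\infty$ and for all
sufficiently large integers $n$. A complex is {\sl acyclic} if its homology
vanishes in positive degrees. Homology is denoted by ${\rm H}_j$.

\begin{Tm}\label{denominator}
Assume that $A$ is a domain with field of fractions $K$, and let $P$ be
admissible. Let
\[
C:\quad 0\longrightarrow C_r\stackrel{D_r}{\longrightarrow}\cdots
\stackrel{D_2}{\longrightarrow}C_1\stackrel{D_1}{\longrightarrow}C_0
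\]
be a complex of graded free $P$-modules of finite rank, with maps of degree
zero, such that $C\otimes_AK$ is acyclic. Put $C^{(n)}=C\otimes_PP_n$. Then
there is a nonzero $\theta\in A$ which, for all large $n\le\infty$,
annihilates the modules ${\rm H}_j(C^{(n)})$, $j\ge1$, and the $A$-torsion
submodule of ${\rm H}_0(C^{(n)})$.
\end{Tm}

{\bf Proof:} We use induction on $r$, for all $A$ and $P$ at once. The case
$r=0$ is trivial. Let $r\ge1$, and let $C_{\ge1}$ be the complex obtained
by deleting $C_0$ and lowering the indices by one. The induction hypothesis
for $C_{\ge1}$ takes care of ${\rm H}_j$ for $j\ge2$. We treat ${\rm H}_1$
and ${\rm H}_0$ in three steps.\\

STEP 1: {\sl There are a nonzero homogeneous $\delta\in P$ and matrices
$S,T$ over $P$ such that}
\begin{equation}\label{homotopy}
\delta I=SD_1+D_2T.
\end{equation}

The ring $P$ is a domain, and over its field of fractions the complex is
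exact at $C_1$. Linear algebra and clearing of denominators give
\eqref{homotopy} with $\delta\ne0$. We then keep the homogeneous components
of $\delta$, $S$ and $T$ of one degree $e$ in which $\delta$ has a nonzero
component.\\

STEP 2: {\sl The theorem holds if $\delta=a\delta_0$, where $a\in A$,
$\delta_0\in P$, and $\delta_0(v)=1$ for some finitely supported rational
vector $v$.}\\

After a linear change of finitely many variables, $\delta_0$ is monic of
degree $e$ in $z_1$. (If $e=0$, then $\delta_0=1$.) Such a change commutes
with $f\mapsto f|_n$ for large $n$. Now $P/\delta_0P$ is free over $P'$
with basis $z_1^i$, $0\le i<e$, and the same basis serves for
$P_n/\delta_0P_n$ over $A[z_2,\ldots,z_n]$. Hence
\[
\overline C=C_{\ge1}/\delta_0C_{\ge1}
\]
is a complex of graded free $P'$-modules of finite rank, of length $r-1$.
Its restrictions are the complexes $C_{\ge1}^{(n)}/\delta_0C_{\ge1}^{(n)}$.

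The complex $C_{\ge1}\otimes K$ is a free resolution of a submodule of
$C_0\otimes K$, and multiplication by $\delta_0$ is injective on this
submodule. Therefore $\overline C\otimes K$ is acyclic. Let $\theta'$ be
given by the induction hypothesis for $\overline C$. We claim that
$a\theta'$ annihilates ${\rm H}_1$ and the torsion of ${\rm H}_0$. The
following computations take place over $P_n$, for large $n\le\infty$.

Let $D_1u=0$. By \eqref{homotopy}, $D_2Tu=a\delta_0u$, so that $Tu$ is a
cycle modulo $\delta_0$. Hence $\theta'Tu=D_3w+\delta_0w'$ for some $w$ and
$w'$. Applying $D_2$ and cancelling $\delta_0$, we get $a\theta'u=D_2w'$.

Next let $cb=D_1x$, with $c\in A$ nonzero. By \eqref{homotopy},
\[
a\delta_0x=cSb+D_2Tx.
\]
Applying $D_1$ and cancelling $c$ gives $D_1Sb=a\delta_0b$. The displayed
identity also shows that $Sb$ is a torsion element of the cokernel of $D_2$
modulo $\delta_0$. Hence $\theta'Sb=D_2w+\delta_0w'$ for some $w$ and $w'$.
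Applying $D_1$ and cancelling $\delta_0$, we get $a\theta'b=D_1w'$.\\

STEP 3: {\sl The general case.}\\

Let ${\mathfrak c}\subset A$ be the ideal generated by the coefficients of
$\delta$. By interpolation it is also generated by the values of $\delta$
at finitely supported rational vectors. So
${\mathfrak c}=(a_1,\ldots,a_s)$ with $a_i=\delta(v_i)\ne0$. By Definition
\ref{admissible}$(ii)$, we have $\delta=\sum_ja_jf_j$ with $f_j\in P$. For
a nonempty set $J\subset\{1,\ldots,s\}$ put
\[
A_J=A[a_j/a_i\,:\,i\in J,\ 1\le j\le s]\subset K.
\]
For $i\in J$, the element $\delta_0=\sum_j(a_j/a_i)f_j$ of $P\otimes A_J$
satisfies $\delta=a_i\delta_0$ and $\delta_0(v_i)=1$. Thus Step 2 applies
to $C\otimes A_J$. Every nonzero element of $A_J$ has a nonzero multiple in
$A$. So a single nonzero $\theta_1\in A$ satisfies the conclusion of the
theorem for all the complexes $C\otimes A_J$.

The $A_J$ are the coordinate rings of the standard affine charts of the
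blow-up of ${\mathfrak c}$, and of their intersections. Consider the
augmented \v Cech complex
\[
\Gamma:\quad\Gamma^0\to\Gamma^1\to\cdots\to\Gamma^s,\qquad
\Gamma^0=A,\quad\Gamma^i=\bigoplus_{|J|=i}A_J.
\]
The blow-up is projective over $A$, so the cohomology of $\Gamma$ is
finitely generated over $A$ \cite[Theorems III.4.5 and III.5.2]{Ha}. The
complex $\Gamma\otimes K$ is the augmented cochain complex of a simplex,
which is exact. Hence some nonzero $\theta_0\in A$ annihilates the
cohomology of $\Gamma$.

Let $F$ be the total complex of $C^{(n)}\otimes_A\Gamma$, with
$C_j^{(n)}\otimes\Gamma^i$ in homological degree $j-i$. Each $C^{(n)}_j$ is
flat over $A$. The filtration by $j$ therefore shows that $\theta_0^{r+1}$
annihilates the homology of $F$. Let $F^i$ be the subcomplex formed with
$\Gamma^i,\ldots,\Gamma^s$. Then
\[
F/F^1=C^{(n)},\qquad
{\rm H}_d(F^i/F^{i+1})={\rm H}_{d+i}(C^{(n)}\otimes\Gamma^i).
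\]

Let $x\in{\rm H}_d(C^{(n)})$, where either $d=1$, or $d=0$ and $x$ is a
torsion element. Let $x'\in{\rm H}_{d-1}(F^1)$ be its image under the
connecting map. In both cases $\theta_1$ annihilates the image of $x'$ in
${\rm H}_d(C^{(n)}\otimes\Gamma^1)$. So $\theta_1x'$ comes from
${\rm H}_{d-1}(F^2)$. This module is annihilated by $\theta_1^{s-1}$,
because $d-1+i\ge1$ for $i\ge2$. Hence $\theta_1^sx'=0$, and $\theta_1^sx$
comes from ${\rm H}_d(F)$. We conclude that $\theta_0^{r+1}\theta_1^sx=0$.
Neither $\theta_0$ nor $\theta_1$ depends on $n$.
\mbox{}\qed\mbox{}\\

\section{Coherence}

The following theorem contains Theorem \ref{coherent}, which is the case
$P=\fB_A$ and $n=\infty$. The assertion for finite $n$ will be used to pass
to series of unbounded degree.

\begin{Tm}\label{kernel}
Let $P$ be admissible over a Noetherian $\Q$-algebra $A$, and let
$D\in P^{p\times q}$. There is a finite matrix $G$ over $P$ such that, for
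all large $n\le\infty$, the kernel of $D$ over $P_n$ is the range of $G$
over $P_n$.
\end{Tm}

{\bf Proof:} Call a finitely generated $A$-module $V$ {\sl good} if the
following holds for every admissible $P$ and every $D$. There are finitely
many elements of the kernel of $D$ on $(P\otimes V)^q$ whose restrictions
generate the kernel of $D$ on $(P_n\otimes V)^q$, for all large
$n\le\infty$. We have to show that $A$ is good.\\

STEP 1: {\sl Let $0\to A/\fp\to V\to V''\to0$ be exact. If $A/\fp$ and
$V''$ are good, so is $V$.}\\

The sequence stays exact after tensoring with $P_n$. Lift the generators
for $V''$ to elements $g_1,\ldots,g_s$ of $(P\otimes V)^q$. The vectors
$Dg_i$ lie in $(P/\fp P)^p$. Let $W$ be the matrix with these columns.
Every element of the kernel of $D$ on $(P_n\otimes V)^q$ has the form
\[
\sum_ic_ig_i+u,\qquad c\in P_n^s,\quad u\in(P_n/\fp P_n)^q.
\]
Such an expression is in the kernel exactly when $Wc+Du=0$ over
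$P_n/\fp P_n$. Since $A/\fp$ is good, the kernel of $(W\ \ D)$ over
$P_n/\fp P_n$ is generated by the restrictions of a fixed finite set. Lifts
of these elements, together with finitely many generators of
$\fp A^s\oplus0$, generate the module of all such pairs $(c,u)$.\\

STEP 2: {\sl $A/\fp$ is good for every prime ideal $\fp$.}\\

If not, choose $\fp$ maximal among the exceptions, and write
$\overline A=A/\fp$ and $\overline P=P\otimes\overline A$. For nonzero
$\theta\in\overline A$, the module $\overline A/\theta\overline A$ has a
finite filtration with quotients $A/{\mathfrak q}$, where the primes
${\mathfrak q}$ strictly contain $\fp$. By Step 1 it is good.

We may assume that all entries of $D$ are homogeneous of the same degree.
Indeed, we can replace $P$ by $P[z_0]$ and $D$ by $z_0^dD(z/z_0)$, with $d$
large. Every element of the old kernel can be homogenized, so generators of
the new kernel give generators of the old one on setting $z_0=1$.

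Apply Lemma \ref{basic}$(c)$ over the field of fractions of $\overline A$,
and clear denominators. We obtain a complex over $\overline P$ as in
Theorem \ref{denominator}, with $D_1=D$. Let $\theta$ be given by that
theorem. Since $\overline A/\theta\overline A$ is good, there is a finite
matrix $E$ over $\overline P$ whose range over $\overline P_n$ is
\[
\{w\,:\,D_2w\equiv0\bmod\theta\}
\]
for all large $n\le\infty$. Write $D_2E=\theta G$. Then $DG=0$. If $Du=0$
over $\overline P_n$, then $\theta u=D_2w$ for some $w$. This $w$ is of the
form $Ev$, and so $u=Gv$. Hence $A/\fp$ is good, a contradiction.\\

Finally, $A$ has a finite filtration with quotients $A/\fp$, and the two
steps show that it is good.
\mbox{}\qed\mbox{}\\

We now answer the first question of \cite[\S1.4]{Sn}, in the setting in
which it was asked.

\begin{Cy}\label{saturation}
Let $\Lambda$ be a polynomial $\C$-algebra on any set of variables of
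positive degrees, and let $R=\bigoplus_d\Lambda_d[[t]]$. For every finitely
generated homogeneous ideal $I$ of $R$, the saturation
$\bigcup_a(I:t^a)$ is finitely generated.
\end{Cy}

{\bf Proof:} The algebra $P=\bigoplus_d\C[z_1,z_2,\ldots]_d[[t]]$ is
admissible over $\C[[t]]$; condition $(ii)$ follows from the Smith normal
form. Let $X$ be a countable set of variables of $\Lambda$, and let $R_X$
be the corresponding subring of $R$. We embed $R_X$ in $P$ by sending a
variable of degree $d$ to some $z_j^d$, with distinct indices $j$ for
distinct variables. Deleting the monomials which are not in the image is an
$R_X$-linear projection from $P$ onto $R_X$.

The generators of $I$ involve countably many variables. Assign odd indices
to these, once and for all, and let $I'$ be the resulting ideal of $P$. By
Lemma \ref{basic}$(c)$ and Theorem \ref{denominator}, some power $t^N$
annihilates the $t$-power torsion of $P/I'$.

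If $t^af\in I$, this relation involves only countably many further
variables, and we assign even indices to them. Then $t^Nf\in I'$, and the
projection gives $t^Nf\in I$. So the saturation is $(I:t^N)$, which is
isomorphic to $I\cap t^NR$. If $D$ is a row of generators of $I$, this
ideal is the image under $D$ of $\{u:Du\equiv0\bmod t^N\}$. The latter
module is finitely generated, because $R/t^NR$ is a polynomial ring over
$\C[t]/(t^N)$ and hence is coherent.
\mbox{}\qed\mbox{}\\

\section{Local solvability}

We return to the Kondratiev space. From now on $n$ is finite.

\begin{Pn}\label{local}
Let
\[
0\longrightarrow\fR^{q_r}\stackrel{D_r}{\longrightarrow}\cdots
\stackrel{D_2}{\longrightarrow}\fR^{q_1}
\stackrel{D_1}{\longrightarrow}\fR^{q_0}
\]
be a complex whose restriction is acyclic over $\C[[z_1,\ldots,z_n]]$ for
all large $n$. Let $b\in\fR^{q_0}$. If $(D_1|_n)x=b|_n$ is solvable over
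$\C[[z_1,\ldots,z_n]]$ for all large $n$, then $b\in D_1\fR^{q_1}$.
\end{Pn}

{\bf Proof:} We use induction on $r$. For $r=0$ the map $D_1$ is zero, and
so $b=0$. Let $r\ge1$. A matrix over $\fR$ has the same rank as its
restriction for large $n$. Hence
${\rm rank}\,D_1+{\rm rank}\,D_2=q_1$, and \eqref{homotopy} holds with
$S,T$ over $\fR$ and a nonzero $\delta\in\fR$. After a linear change of
finitely many variables we have $\delta|_1\ne0$.

By Lemma \ref{weierstrass}, the maps $D_2,\ldots,D_r$ taken modulo $\delta$
form a complex of length $r-1$ of free $\fR'$-modules of finite rank.
Weierstrass division commutes with restriction. So the restriction of this
complex is obtained by reducing $D_2|_n,\ldots,D_r|_n$ modulo $\delta|_n$.
It is acyclic for large $n$, since these maps resolve the range of
$D_1|_n$, on which multiplication by $\delta|_n$ is injective.

Let $D_1x=b$ over $\C[[z_1,\ldots,z_n]]$. Then $\delta x=Sb+D_2Tx$ over
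this ring. Applying $D_1$ and letting $n$ vary, we get $D_1Sb=\delta b$
over $\fR$. The same identity shows that, modulo $\delta|_n$, the vector
$(Sb)|_n$ is in the range of $D_2|_n$. The induction hypothesis, applied
over $\fR'\cong\fR$, gives $Sb=D_2w+\delta u$ with $w$ and $u$ over $\fR$.
Applying $D_1$ and cancelling $\delta$, we obtain $b=D_1u$.
\mbox{}\qed\mbox{}\\

For $\omega\in\Delta$, let $\fE_\omega$ be the ring of germs at $\omega$ of
analytic functions with values in some $\fR_k$. Renaming the variables
$\zeta_1-\omega_1,\ldots,\zeta_m-\omega_m,z_1,z_2,\ldots$ as
$z_1,z_2,\ldots$ identifies $\fE_\omega$ with $\fR$. We also write
\[
R_{\omega,n}=\C[[\zeta-\omega,z_1,\ldots,z_n]].
\]
This is a completion of the Noetherian ring $\cO[z_1,\ldots,z_n]$, and is
therefore flat over it.

Let ${\mathscr H}\in\fP^{p\times q}$. Repeated use of Theorem \ref{kernel}
gives an acyclic complex, possibly of infinite length,
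\begin{equation}\label{resolution}
C:\quad\cdots\stackrel{D_3}{\longrightarrow}\fP^{q_2}
\stackrel{D_2}{\longrightarrow}\fP^{q_1}
\stackrel{D_1}{\longrightarrow}\fP^{q_0},\qquad D_1={\mathscr H}.
\end{equation}
For each $j\ge1$ there is an $n_j$ such that, for $n\ge n_j$, this complex
is exact in degree $j$ over $\cO[z_1,\ldots,z_n]$. It is then exact in
degree $j$ over $R_{\omega,n}$ as well.

\begin{Pn}\label{germs}
Let $\omega\in\Delta$, $j\ge1$ and $b\in\fE_\omega^{q_{j-1}}$. If $b|_n$ is
in the range of $D_j$ over $R_{\omega,n}$ for all large $n$, then
$b\in D_j\fE_\omega^{q_j}$. In particular, \eqref{resolution} is acyclic
over $\fE_\omega$.
\end{Pn}

{\bf Proof:} We cut the complex down to one of finite length. Since $\fP$
is flat over $\cO$, the homology of $C\otimes_\cO\cO/\fm_\omega$ in degree
$i$ is ${\rm Tor}_i^\cO({\rm coker}\,D_1,\cO/\fm_\omega)$. This vanishes
for $i>m$, because the localization of $\cO$ at $\fm_\omega$ is regular of
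dimension $m$. So the part of $C\otimes\cO/\fm_\omega$ in degrees at least
$m$ is a free resolution of a finitely presented module over
$\fP/\fm_\omega\fP$.

This algebra is admissible over $\C$. By Lemma \ref{basic}$(c)$ the module
has finite projective dimension. Setting $z=0$, we conclude that the
complex of numerical matrices $D_i(\omega,0)$ is exact in all large
degrees. Fix such a degree $r>j$.

Let $W\subset\C^{q_r}$ be a complement of
$\ker D_r(\omega,0)={\rm ran}\,D_{r+1}(\omega,0)$. Let $D_r'$ be the
composition of $D_r$ with a constant matrix whose columns are a basis of
$W$. Over the local ring $R_{\omega,n}$ the matrix $D_r'$ is left
invertible. By Nakayama's lemma, $W$ and the range of $D_{r+1}$ generate
$R_{\omega,n}^{q_r}$, so $D_r'$ and $D_r$ have the same range. Hence the
finite complex $D_j,\ldots,D_{r-1},D_r'$ is acyclic over $R_{\omega,n}$ for
$n\ge\max(n_j,\ldots,n_{r-1})$. Proposition \ref{local} gives the first
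claim.

If $i\ge1$ and $D_ib=0$ over $\fE_\omega$, then $b|_n$ is in the range of
$D_{i+1}$ for $n\ge n_i$. The first claim, with $j=i+1$, gives the second.
\mbox{}\qed\mbox{}\\

\section{Stable solutions of Wick convolution equations}

{\bf Proof of Theorem \ref{main}:} We keep the complex \eqref{resolution},
and proceed in four steps.\\

STEP 1: {\sl Let $j\ge1$ and $b\in\fE^{q_{j-1}}$. If
$b\in D_j\fE_\omega^{q_j}$ for every $\omega\in\Delta$, then
$b\in D_j\fE^{q_j}$.}\\

Restrict to $\Delta$ the sheaf of analytic functions with values in
$\fR_k$, and let ${\mathcal E}$ be the direct limit of these sheaves as
$k\to\infty$. Its stalks are the rings $\fE_\omega$. Cohomology on the
compact set $\Delta$ commutes with direct limits, and for a restricted
sheaf it is the limit of the cohomology over neighborhoods of $\Delta$
\cite[II.4.11 and II.4.12]{Go}. On an open polydisk, the sheaf of analytic
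functions with values in a Banach space has no higher cohomology
\cite{Bi}, \cite{Bu}. Therefore
\[
{\rm H}^0(\Delta,{\mathcal E})=\fE,\qquad
{\rm H}^i(\Delta,{\mathcal E})=0\quad(i\ge1).
\]

Let ${\mathcal Z}_i$ be the kernel of $D_i$ on ${\mathcal E}^{q_i}$. By
Proposition \ref{germs}, the sequences
\[
0\longrightarrow{\mathcal Z}_{i+1}\longrightarrow{\mathcal E}^{q_{i+1}}
\longrightarrow{\mathcal Z}_i\longrightarrow0,\qquad i\ge1,
\]
are exact. Since $\Delta$ has topological dimension $2m$, we get
\[
{\rm H}^1(\Delta,{\mathcal Z}_j)\cong
{\rm H}^{2m+1}(\Delta,{\mathcal Z}_{j+2m})=0.
\]
So every global section of the image sheaf of $D_j$ is the image of a
global section.\\

STEP 2: {\sl Part $(c)$ holds.}\\

Take ${\mathscr K}=D_2$, and apply Proposition \ref{germs} and Step 1 with
$j=2$.\\

STEP 3: {\sl Part $(a)$ holds.}\\

The coefficients of an exponentially stable solution solve every Galerkin
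system. Conversely, assume that each system \eqref{galerkin} is solvable
over $\cO$. Fix $\omega$ and $n$. For every $N\ge n$ we have
\[
{\mathscr Y}|_n\in({\mathscr H}|_n)R_{\omega,n}^q
+(z_1,\ldots,z_n)^{N+1}R_{\omega,n}^p.
\]
By Krull's intersection theorem,
${\mathscr Y}|_n\in({\mathscr H}|_n)R_{\omega,n}^q$. Proposition
\ref{germs} and Step 1 give ${\mathscr Y}\in{\mathscr H}\fE^q$.

Now let $m=1$, so that $\cO$ is a principal ideal domain. The Smith normal
form reduces \eqref{galerkin} to scalar equations $dx=f$ with $d,f\in\cO$.
Suppose that such an equation has a solution in
${\mathbf H}_\infty({\mathbb D})$. If $d=0$, then $f=0$. Otherwise $f/d$ is
meromorphic near the closed disk and bounded in the open disk, and so it
belongs to $\cO$. Hence \eqref{galerkin} is solvable over $\cO$.\\

STEP 4: {\sl Part $(b)$ holds.}\\

By the remark after Lemma \ref{baire}, the solvability of \eqref{galerkin}
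over $\cO$ is a closed condition on ${\mathscr Y}\in\fE_k^p$. By $(a)$, the
space $\fE_k^p\cap{\mathscr H}\fE^q$ is therefore closed, and Lemma
\ref{baire} applies.
\mbox{}\qed\mbox{}\\

The truncations of the solution in $(b)$ solve the Galerkin systems, obey
the same bound, and converge to it in $\fE_{k'}^q$. Thus, if all the
Galerkin systems are solvable over $\cO$, they are solvable with a bound
and a rate of decay which do not depend on $N$. The proof gives no explicit
values for $k'$ and $M$.

\section{Model matching}

Call a matrix over $\fE$ a {\sl bounded order fraction} if it equals
$d^{-1}{\mathscr N}$, where ${\mathscr N}$ is a matrix over $\fP$,
$d\in\fP$, and $d(\zeta,0)$ has no zero in $\Delta$. Such a matrix usually
has unbounded chaos order. For $m=1$, examples are the transfer functions
\[
{\mathbf D}(z)+\zeta{\mathbf C}(z)(I-\zeta{\mathbf A}(z))^{-1}{\mathbf B}(z)
\]
of the state space systems of \cite{ALP}, when the four matrices have
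bounded chaos order and ${\mathbf A}(0)$ has spectral radius less than $1$.

The exact model matching problem asks for a stable compensator
${\mathscr Q}$ such that
\begin{equation}\label{matching}
{\mathscr H}_1{\mathscr Q}{\mathscr H}_2={\mathscr G}.
\end{equation}
Its Galerkin system of order $N$ is obtained by comparing the coefficients
of $z^\alpha$ for $\alpha\in\ell_N$.

\begin{Tm}
Let $m=1$. Let ${\mathscr H}_1$ and ${\mathscr H}_2$ be bounded order
fractions, and let ${\mathscr G}$ be exponentially stable. The following
are equivalent:\\
$(a)$ Every Galerkin system of \eqref{matching} has a causal BIBO stable
solution.\\
$(b)$ Equation \eqref{matching} has a causal solution which is BIBO stable
in some ${\mathcal H}_k$.\\
$(c)$ Equation \eqref{matching} has an exponentially stable solution.\\
If these conditions hold and ${\mathscr G}$ is also a bounded order
fraction, there is a solution
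${\mathscr Q}=(1-{\mathscr F})^{-1}{\mathscr N}$, where ${\mathscr N}$ is a
matrix over $\fP$, ${\mathscr F}\in\fP$ and ${\mathscr F}(\zeta,0)=0$.
\end{Tm}

In the last case the compensator is built from two stable filters of
bounded chaos order and one scalar feedback loop.\\

{\bf Proof:} We saw in Section 2 that $(c)$ implies $(b)$. Assume $(b)$.
Apply the compensator to bounded nonrandom inputs, and take one chaos
coefficient of the output. This shows that each chaos coefficient of
${\mathscr Q}$ is a BIBO stable nonrandom system, so $(a)$ holds.

Assume $(a)$. Multiplication of \eqref{matching} by an invertible element
of $\fE$ changes neither its solutions nor those of its Galerkin systems.
So we may clear the denominators. Listing the entries of ${\mathscr Q}$ in
a column, we get an equation ${\mathscr H}{\mathscr U}={\mathscr Y}$ with
${\mathscr H}$ over $\fP$. A causal BIBO stable nonrandom system has its
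transfer function in ${\mathbf H}_\infty({\mathbb D})$. Theorem
\ref{main}$(a)$ therefore gives $(c)$.

If ${\mathscr G}$ is a bounded order fraction, we may also take
${\mathscr Y}$ over $\fP$. By Theorem \ref{main}$(c)$, applied to
$({\mathscr H}\ \ {-{\mathscr Y}})$, the column formed by ${\mathscr U}$
and $1$ equals ${\mathscr K}{\mathscr V}$. The vector
${\mathscr K}(\zeta,z){\mathscr V}(\zeta,0)$ has entries in $\fP$ and lies
in the same kernel. Its last entry is $1-{\mathscr F}$, with
${\mathscr F}(\zeta,0)=0$. Dividing by this invertible element gives the
required solution.
\mbox{}\qed\mbox{}\\

\section{The role of the hypotheses}

We first show that no decay of the chaos coefficients can replace the bound
on the chaos order. The example iterates indefinitely a device used by
McCullough \cite{McC} to obtain three-generated ideals of large projective
dimension.

\begin{Pn}
There is a memoryless system with three inputs and one output, and there is
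an output, such that every Galerkin system is solvable and no solution
exists in $S_{-1}^3$. The chaos coefficients of the data can be chosen to
decrease as fast as one wishes.
\end{Pn}

{\bf Proof:} Write $\xi_n=z_{2n-1}$, $\eta_n=z_{2n}$ and
$\pi_n=\prod_{j<n}\xi_j\eta_j$. For positive numbers $b_n$ and $c_n$, put
\[
f_n=\sum_{j\ge n}c_j\frac{\pi_j}{\pi_n}
\left(\xi_j^2\xi_{j+1}^3+\eta_j^2\eta_{j+1}^3\right),\qquad
y=\sum_{n\ge1}b_n\pi_{n+1}^2\xi_{n+1}^3.
\]
Consider the equation
\begin{equation}\label{example}
\xi_1^3u_1+\eta_1^3u_2+f_1u_3=y.
\end{equation}
Let $I_n=(\xi_n^3,\eta_n^3,f_n)$. We have
\[
f_n=c_n\left(\xi_n^2\xi_{n+1}^3+\eta_n^2\eta_{n+1}^3\right)
+\xi_n\eta_nf_{n+1}.
\]
Multiplying this identity in turn by $\eta_n^2$, $\xi_n^2$ and
$\xi_n\eta_n$ shows that $\xi_n^2\eta_n^2I_{n+1}\subset I_n$. Hence every
term of $y$ belongs to $I_1$. A Galerkin system involves only finitely many
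of these terms, and so it is solvable.

Among the monomials of $\xi_1^3$, $\eta_1^3$ and $f_1$, the only one which
divides $\pi_{n+1}^2\xi_{n+1}^3$ is $\pi_n\xi_n^2\xi_{n+1}^3$. Thus, in any
solution of \eqref{example}, the coefficient of
$z^{\alpha(n)}=\pi_n\eta_n^2$ in $u_3$ is $b_n/c_n$. Let the $b_n$ be as
small as desired, and take $c_n\le b_n(2\N)^{-n\alpha(n)}$. Then
$\|u_3\|_k^2\ge(2\N)^{(2n-k)\alpha(n)}$ for all $n$ and $k$. So $u_3$
belongs to no ${\mathcal H}_k$.
\mbox{}\qed\mbox{}\\

Next we show that the exponential decay of the output cannot be weakened to
decay faster than every power.

\begin{Pn}
Let $m=1$, ${\mathscr H}=1-\zeta-z_1$ and
${\mathscr Y}=\exp(-(1-\zeta)^{-1/2})$. The output decays faster than every
power of $\nu$, and every Galerkin system has a solution with the same
property. No solution of \eqref{system} is bounded in any ${\mathcal H}_k$.
\end{Pn}

{\bf Proof:} The unique formal solution is
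${\mathscr U}=\sum_j{\mathscr Y}(\zeta)(1-\zeta)^{-j-1}z_1^j$. On the disk
we have ${\rm Re}\,(1-\zeta)^{-1/2}\ge|2(1-\zeta)|^{-1/2}$. So
${\mathscr Y}$ and all the coefficients of ${\mathscr U}$ are infinitely
differentiable on the closed disk, which gives the stated decay.

If $(u_\nu)$ were bounded in ${\mathcal H}_k$, then ${\mathscr U}$ would be
analytic for $|\zeta|<1$ and $|z_1|<2^{-k/2}$. Taking $z_1=1-\zeta$, with
$\zeta<1$ close to $1$, would give ${\mathscr Y}(\zeta)=0$. This is false.
\mbox{}\qed\mbox{}\\

\end{document}
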